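# Semidefinite programming bounds for codes via tensor powers

Claude

*Autonomous unpublished manuscript*

**Abstract** Laurent (Math. Program. 109:239–261, 2007) proved that every fixed level of the Lasserre hierarchy for $A(n,d)$, the largest size of a binary code of length $n$ and minimum distance at least $d$, can be computed to arbitrary precision in time polynomial in $n$. We give a short proof, which also covers her variant with additional linear inequalities. The moment matrix is replaced by a table of values of a single polynomial at products of small integer matrices. The reduction uses only polynomial interpolation, the spectral theorem and the identity $A^{\otimes n}B^{\otimes n}=(AB)^{\otimes n}$. It needs no multiplication parameters and no representation theory. We also verify the conditions under which the ellipsoid method solves the reduced program in the bit model.

**Keywords** Binary code · Stability number · Semidefinite programming · Lasserre hierarchy · Tensor power

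**Mathematics Subject Classification** 90C22 · 90C27 · 94B65

## 1 Introduction

Let $\mathcal G(n,d)$ be the graph on $\{0,1\}^n$ in which two distinct words are adjacent when their Hamming distance is less than $d$. Its stable sets are the binary codes of minimum distance at least $d$, and its stability number is denoted by $A(n,d)$. The best-known general upper bounds for this number include the linear programming bound of Delsarte [6] and the semidefinite bound of Schrijver [17].

For any graph $\mathcal G$, the construction of Lasserre [11] gives upper bounds $\ell^{(k)}(\mathcal G)\ge\ell^{(k)}_+(\mathcal G)$ for the stability number, one pair for each $k\ge1$ (see Sect. 3.1). For $\mathcal G(n,d)$, the matrices defining them have order exponential in $n$. Laurent [13, Theorem 2] showed that, for fixed $k$, both bounds can nevertheless be approximated to arbitrary precision in time polynomial in $n$. Our purpose is to give a simpler proof of this result, which is Theorem 2 below.

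The difficulty is to express, by a condition of polynomial size, that a large matrix with many symmetries is positive semidefinite. Two methods have been used.

The proof in [13] applies the regular $*$-representation of de Klerk, Pasechnik and Schrijver [4] (see also [1]). It classifies the orbits of pairs of codes, finds their cardinalities, and computes the multiplication parameters of the orbit basis by enumerating the solutions of an integer system. Working with ordered tuples of words gives a more compact formula for these parameters [7, Proposition 2], but the representation theorem and a count over triples are still needed.

The second method is block-diagonalization. Gijswijt [7] carried it out in polynomial time for matrices indexed by words over any fixed alphabet, using Specht modules and semistandard tableaux. This method gives much smaller matrices. It underlies the computations in [8,14] and recent work on permutation-invariant programs [2].

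We dispense with the multiplication table by using matrices whose products are known in advance, namely tensor powers. To a symmetric matrix $M$ that is indexed by words of length $n$ and invariant under permutations of the positions, associate the polynomial $F_M(Z)=\langle M,Z^{\otimes n}\rangle$. We show in Sect. 2.1 that
$$
M\succeq0\iff\bigl(F_M(A^{\mathrm T}B)\bigr)_{A,B}\succeq0,
$$
where $A$ and $B$ run through the matrices indexed by the alphabet with entries in $\{0,\dots,n\}$. The proof takes a few lines. The only count needed to write down the right-hand side is a multinomial coefficient.

Section 3.2 deduces the theorem. The one external result used is the general theorem on solving semidefinite programs, recalled in Sect. 2.2. Its hypotheses, which are left implicit in [13], are checked in Lemma 2. Section 3.3 is not needed for the theorem. It shows that the same argument also gives the size bound $O(n^{2^{2k-1}-1})$ of [13].

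The ingredients have the following origins. Averaging over the group and describing codes by column multiplicities are as in [13]. The quadratic form $X\mapsto\mathrm{Tr}(XMX^{\mathrm T})$ on invariant matrices is the one behind the regular $*$-representation [1,4]. That tensor powers span the invariant matrices is a classical step in Schur–Weyl duality (see [10, Corollary 4]). The polynomial $F_M$ appears in [7, Eq. (19)] as a tool for computing the block-diagonalization. Replacing coefficients by sample values is a known device in sum-of-squares optimization [3,15], and the Möbius inversion in Lemma 2 is standard for moment matrices [12,16]. Our contribution is to evaluate the quadratic form on tensor powers, which makes the multiplication parameters unnecessary. We are not aware of an earlier proof along these lines.

**Some notation** The collection of subsets of $\mathcal V$ with at most $k$ elements is $\mathcal P_k(\mathcal V)$, and $Sym(n)$ is the symmetric group. All matrices are real, $\langle A,B\rangle:=\mathrm{Tr}(A^{\mathrm T}B)$, and $A\succeq0$ means that $A$ is symmetric positive semidefinite. Constants in $O(\cdot)$ may depend on $k$.

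## 2 Preliminaries

### 2.1 Invariant matrices and tensor powers

Let $\Omega$ be an alphabet with $q$ letters. The group $Sym(n)$ acts on $\Omega^n$ by permuting positions. Call an $\Omega^n\times\Omega^n$ matrix $M$ *invariant* if $M_{\pi u,\pi v}=M_{u,v}$ for all $u,v\in\Omega^n$ and $\pi\in Sym(n)$. Equivalently, $M$ commutes with the corresponding permutation matrices.

For an $\Omega\times\Omega$ matrix $Z$, the *tensor power* $Z^{\otimes n}$ is the invariant matrix with entries $\prod_{i=1}^nZ_{u_i,v_i}$. By the distributive law,
$$
(A^{\otimes n})^{\mathrm T}B^{\otimes n}=(A^{\mathrm T}B)^{\otimes n}.\tag{1}
$$

The *type* of a pair $(u,v)$ of words is the array $\tau$ in which $\tau_{ab}$ is the number of positions $i$ with $(u_i,v_i)=(a,b)$. Two pairs of the same type differ by a permutation of the positions, so an invariant matrix $M$ takes a single value $M_\tau$ on the pairs of type $\tau$. Hence
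$$
F_M(Z):=\langle M,Z^{\otimes n}\rangle=\sum_\tau M_\tau\; n!\prod_{a,b\in\Omega}\frac{Z_{a,b}^{\,\tau_{ab}}}{\tau_{ab}!},\tag{2}
$$
where $\tau$ runs through the nonnegative integer $\Omega\times\Omega$ arrays with sum $n$. Set
$$
\Gamma:=\{0,1,\dots,n\}^{\Omega\times\Omega}.
$$
Both $|\Gamma|$ and the number of terms in (2) are at most $(n+1)^{q^2}$.

**Lemma 1** *The matrices $A^{\otimes n}$ $(A\in\Gamma)$ span the space of invariant matrices.*

*Proof* Let $Y$ be an invariant matrix orthogonal to all of them. Then the polynomial $F_Y$ vanishes on the grid $\Gamma$. It has degree at most $n$ in each variable, so it is the zero polynomial. By (2), $Y=0$. □

**Proposition 1** *A symmetric invariant matrix $M$ is positive semidefinite if and only if the matrix*
$$
L(M):=\bigl(F_M(A^{\mathrm T}B)\bigr)_{A,B\in\Gamma}
$$
*is positive semidefinite.*

*Proof* By (1), $L(M)_{A,B}=\mathrm{Tr}\bigl(B^{\otimes n}M(A^{\otimes n})^{\mathrm T}\bigr)$. Thus $L(M)$ is symmetric and, for $z\in\mathbb R^\Gamma$,
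$$
z^{\mathrm T}L(M)z=\mathrm{Tr}(XMX^{\mathrm T}),\qquad\text{where }X:=\sum_{A\in\Gamma}z_AA^{\otimes n}.
$$
If $M\succeq0$, this is nonnegative. If $M$ has an eigenvalue $\lambda<0$, let $E$ be the orthogonal projection onto its eigenspace. Being a polynomial in $M$, the matrix $E$ is invariant. By Lemma 1 we can choose $z$ so that $X=E$, and then $z^{\mathrm T}L(M)z=\lambda\,\mathrm{Tr}(E)<0$. □

### 2.2 Solving semidefinite programs

We use the following standard consequence of the ellipsoid method [9, Sect. 4.3]. It is stated in primal form in [5, Theorem 1.1].

**Theorem 1** (Grötschel, Lovász and Schrijver) *Suppose we are given rational symmetric matrices $C_0,\dots,C_N$, vectors $c,x^0\in\mathbb Q^N$ and positive rationals $r,R,\varepsilon$. Assume that the set*
$$
K:=\Bigl\{x\in\mathbb R^N\;\Big|\;C_0+\sum_{i=1}^Nx_iC_i\succeq0\Bigr\}
$$
*contains the Euclidean ball of radius $r$ about $x^0$ and lies in the ball of radius $R$ about $x^0$. Then a rational number within $\varepsilon$ of $\max_{x\in K}c^{\mathrm T}x$ can be computed in time polynomial in the bit size of the given data.*

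Linear inequalities fit this format as diagonal blocks of order one.

## 3 Semidefinite programming bounds for codes

### 3.1 The Lasserre hierarchy

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph and $k\ge1$. The *moment matrix* of a real vector $y$ indexed by $\mathcal P_{2k}(\mathcal V)$ is $M_k(y):=(y_{I\cup J})_{I,J\in\mathcal P_k(\mathcal V)}$. Following [13], define
$$
\ell^{(k)}(\mathcal G):=\max\sum_{v\in\mathcal V}y_{\{v\}}\quad\text{s.t.}\quad M_k(y)\succeq0,\quad y_\emptyset=1,\quad y_e=0\ \ (e\in\mathcal E),\tag{3}
$$
and let $\ell^{(k)}_+(\mathcal G)$ be the maximum under the additional constraints
$$
0\le y_I\le y_J\qquad(J\subseteq I\in\mathcal P_{2k}(\mathcal V)).\tag{4}
$$
For a stable set $J$, let $\zeta^J$ be the vector with $\zeta^J_I=1$ if $I\subseteq J$ and $\zeta^J_I=0$ otherwise. It is feasible for both programs, since $M_k(\zeta^J)$ is the outer product of a vector with itself.

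Let $\mathcal C$ be the collection of stable sets of size at most $2k$, including $\emptyset$. The next lemma supplies the two balls required in Theorem 1.

**Lemma 2** *Let $0<\delta\le1/(3|\mathcal C|)$.*

(i) *If $y$ is feasible for* (3), *then $|y_I|\le1$ for all $I$, and $y_I=0$ for $I\notin\mathcal C$.*

(ii) *If $y_\emptyset=1$, $y_I=0$ for $I\notin\mathcal C$, and $|y_I-\delta^{|I|}|\le\frac12\delta^{2k}$ for $I\in\mathcal C$, then $y$ is feasible for* (3) *and satisfies* (4).

*Proof* (i) Positive semidefiniteness gives $y_{I\cup J}^2\le y_Iy_J$ for $I,J\in\mathcal P_k(\mathcal V)$. Taking $J=\emptyset$ shows that $0\le y_I\le1$, and so $|y_{I\cup J}|\le1$. Every member of $\mathcal P_{2k}(\mathcal V)$ is such a union $I\cup J$.

Suppose that the union contains an edge $e$. If $k=1$, it equals $e$ and there is nothing to prove. If $k\ge2$, we may choose $I\supseteq e$. Then $y_I^2\le y_Iy_e=0$, whence $y_{I\cup J}=0$.

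(ii) As $\mathcal C$ is closed under taking subsets, Möbius inversion gives
$$
y=\sum_{J\in\mathcal C}p_J\zeta^J,\qquad\text{where }p_J:=\sum_{I\in\mathcal C,\ I\supseteq J}(-1)^{|I\setminus J|}y_I.
$$
We have $\sum_Jp_J=y_\emptyset=1$ and $p_J\ge\frac12\delta^{|J|}-\frac32|\mathcal C|\,\delta^{|J|+1}\ge0$. So $y$ is a convex combination of vectors that are feasible for both programs. □

### 3.2 Computing the bounds in polynomial time

From now on $\mathcal G=\mathcal G(n,d)$ and $\mathcal V=\{0,1\}^n$, and *code* means a stable set of this graph. We may assume $1\le d\le n+1$, since larger values of $d$ give the same graph as $d=n+1$.

**Theorem 2** (Laurent [13]) *Fix $k\ge1$. Given $n$, $d$ and a rational $\varepsilon>0$, one can compute $\ell^{(k)}(\mathcal G(n,d))$ and $\ell^{(k)}_+(\mathcal G(n,d))$ to within $\varepsilon$ in time polynomial in $n$ and the bit size of $\varepsilon$.*

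*Proof* *The variables.* Both programs are convex and are preserved by $Sym(n)$. By averaging, we may assume that $y$ is constant on the orbits of $Sym(n)$. In view of Lemma 2(i), there remains one variable for each orbit of nonempty codes of size at most $2k$. Call these variables $x_1,\dots,x_N$.

Write a set of $m\le2k$ words as the rows of an $m\times n$ array. Its orbit is determined by the multiplicities of the $2^m$ possible columns. Running through the at most $(n+1)^{2^m}$ choices of multiplicities, and keeping the arrays whose rows are at mutual distance at least $d$, we meet every orbit of codes of size $m$. To label an orbit uniquely, sort the columns for each of the $m!$ row orders and keep the lexicographically least result.

Thus we can list one representative per orbit in polynomial time. Given $I\in\mathcal P_{2k}(\mathcal V)$, we can also find in polynomial time which of $0,1,x_1,\dots,x_N$ stands for $y_I$. The objective function is $\sum_{i=0}^n\binom ni\,y_{\{1^i0^{n-i}\}}$. It suffices to impose (4) for each representative $I$ and its at most $4^k$ subsets $J$. The remaining instances follow by symmetry, or from $y\ge0$ when $I$ is not a code.

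*The matrix.* Take the alphabet $\Omega:=\{0,1\}^k\cup\{*\}$, so that $q=2^k+1$ is a constant. If $u\in\Omega^n$ contains the letter $*$, set $S(u):=\emptyset$. Otherwise, read $u$ as a $k\times n$ binary array with columns $u_1,\dots,u_n$, and let $S(u)\subseteq\mathcal V$ be the set of its rows. Rows may coincide, so $S$ maps $\Omega^n$ onto $\mathcal P_k(\mathcal V)$. Moreover, $S$ commutes with the action of $Sym(n)$. Therefore
$$
M:=\bigl(y_{S(u)\cup S(v)}\bigr)_{u,v\in\Omega^n}\tag{5}
$$
is invariant, and it arises from $M_k(y)$ by repeating rows and the corresponding columns. By Proposition 1,
$$
M_k(y)\succeq0\iff M\succeq0\iff L(M)\succeq0.
$$
The matrix $L(M)$ has order $(n+1)^{q^2}$. Each entry is the sum (2) with $Z=A^{\mathrm T}B$, where $M_\tau=y_{S(u)\cup S(v)}$ for any one pair $(u,v)$ of type $\tau$. This sum has polynomially many terms, and the entries of $Z$ are integers between $0$ and $qn^2$. So each entry of $L(M)$ is an affine function of $x$ whose coefficients are integers of $O(n\log n)$ bits, computable in polynomial time.

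*The solution.* We have written both programs in the form required by Theorem 1. Put $\delta:=\frac13(2^n+1)^{-2k}$, so that $\delta\le1/(3|\mathcal C|)$. Let $x^0$ assign the value $\delta^m$ to each orbit of codes of size $m$. By Lemma 2, the hypothesis of Theorem 1 holds for both programs with $r=\frac12\delta^{2k}$ and $R=2N$. These data have bit size polynomial in $n$, and the result follows. □

The proof uses only two properties of the graph: it is preserved by permutations of the positions, and adjacency can be tested in polynomial time.

### 3.3 Reducing the size of the program

Exploiting translations as well recovers the size bound obtained in [13, Eq. (27)].

**Proposition 2** *Fix $k\ge1$ and put $s:=2^{2k-1}-1$. Each of $\ell^{(k)}(\mathcal G(n,d))$ and $\ell^{(k)}_+(\mathcal G(n,d))$ is the optimum of a semidefinite program with $O(n^s)$ variables, $O(n^s)$ linear inequalities and one matrix of order at most $4(n+1)^s$. This program can be constructed in time polynomial in $n$.*

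*Proof* Average over the group $G$ generated by $Sym(n)$ and the translations of $\{0,1\}^n$. When labelling an orbit, translate the first row to zero before sorting. An array with $m$ rows then has $2^{m-1}$ possible columns, whose multiplicities sum to $n$. This leaves $O(n^s)$ variables and inequalities, and the objective function becomes $2^ny_{\{0^n\}}$.

Put $\Omega_1:=\{0,1\}^k$, $\Omega_2:=\{*\}$ and $W:=\Omega_1^n\cup\Omega_2^n$. Write $\bar a$ for the complement of $a\in\Omega_1$, and set $\bar *:=*$. The group $G$ acts on $\Omega^n$ by permuting positions and complementing the letters in chosen positions, and $S$ commutes with this action.

Let $\mathcal U$ be the space of $G$-invariant matrices that vanish outside $W\times W$. Replace the entries of (5) outside $W\times W$ by zero. Then $M\in\mathcal U$. Since $S(W)=\mathcal P_k(\mathcal V)$, it is still true that $M\succeq0$ if and only if $M_k(y)\succeq0$. The projection $E$ in the proof of Proposition 1 is a polynomial in $M$ without constant term, so it lies in $\mathcal U$. We may therefore replace $\Gamma$ by any subset whose tensor powers span $\mathcal U$.

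The space $\mathcal U$ is the direct sum of its four subspaces $\mathcal U_{ij}$ of matrices supported on $\Omega_i^n\times\Omega_j^n$. Partition $\Omega_i\times\Omega_j$ into the classes $\{(a,b),(\bar a,\bar b)\}$, of which there are at most $s+1$, and single out one class. Let $\Gamma_{ij}$ consist of the matrices in $\Gamma$ that vanish outside $\Omega_i\times\Omega_j$, are constant on each class, and equal $1$ on the chosen class. Then $|\Gamma_{ij}|\le(n+1)^s$, and the tensor powers of these matrices lie in $\mathcal U_{ij}$.

For $Y\in\mathcal U_{ij}$, an entry $Y_{u,v}$ in the block $\Omega_i^n\times\Omega_j^n$ depends only on how many of the pairs $(u_h,v_h)$ lie in each class. Hence, if we use one variable per class, $F_Y$ becomes a homogeneous polynomial of degree $n$ whose coefficients are positive multiples of these entries. By homogeneity, setting one variable equal to $1$ merges no monomials. As in Lemma 1, $F_Y$ can thus vanish on $\Gamma_{ij}$ only if $Y=0$. So the tensor powers from $\Gamma_{ij}$ span $\mathcal U_{ij}$, and we keep only the rows and columns of $L(M)$ indexed by the four sets $\Gamma_{ij}$. □

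Like the reduction in [13], ours is of theoretical interest for $k\ge2$. Its matrices are large and have large entries, and block-diagonalization [7,8,14] remains the method to use for numerical work.
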